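\documentclass[11pt,a4paper]{article}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noend,ruled,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\Set}[1]{\{#1\}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\nw}{\trianglelefteq}
\newcommand{\nnw}{\ntrianglelefteq}
\renewcommand{\vec}[1]{\boldsymbol{#1}}

\title{Monotonicity in All Parameters Is Tractable for\\ Trivially Parametric Markov Chains and MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deciding whether a parametric Markov chain is monotonic in one given parameter is coNP-hard even when the parameterization is trivial, that is, when only the graph is known. The same holds for the never-worse relation (NWR), which compares the reachability values of states. We show that monotonicity in \emph{all} parameters at once can be decided in polynomial time for trivially parametric chains. This extends to trivially parametric Markov decision processes (MDPs), where we require it of the value functions of all states. When it holds, every NWR query can be answered in linear time. If random states have two successors and $k$ parameters are not monotonic, then these parameters can be found, and the NWR decided, in time $2^k$ times a polynomial. For MDPs, the base $2$ is optimal under the strong exponential-time hypothesis. For chains, the polynomial-time test and the $2^k$ bound extend to models with known probabilities and interval bounds, provided that no parameter labels two states. Finally, a trivially parametric chain with two successors per state is monotonic in all parameters exactly when it contains no Wheatstone bridge. If it is also acyclic, has a single source and has its equivalent states collapsed, this means that it is planar with the source and both sinks on the outer face.

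\vspace{10pt}
\noindent\textbf{\textit{Keywords---}} Markov chains, Parameters, Monotonicity, Never-worse relation.
\end{abstract}

\section{Introduction}

Parametric Markov chains (pMCs)~\cite{daws} describe systems whose transition probabilities are only partly known. Every state of a pMC has a \emph{value function}, which maps parameter values to the probability of reaching a target. Two qualitative properties of these functions are used to simplify verification. \emph{Monotonicity} in a parameter allows one to move that parameter to an end of its range~\cite{sjk19,sjk21}. The \emph{never-worse relation} (NWR) holds between two states if their values are ordered in the same way for all parameter values. It allows one to collapse states and, in Markov decision processes (MDPs), to discard actions~\cite{lp18,epr23}.

Engelen, P\'erez and Rao~\cite{epr25} study reductions between the two properties. They recall that both are coETR-complete in general. Both remain coNP-hard for \emph{trivially parametric} chains, in which all distributions can be chosen independently. This hardness stems from the directed two disjoint paths problem~\cite{lp18,fhw}. For such chains NWR \emph{equivalence} is tractable~\cite{epr23}, and it is used in~\cite{epr25} as a pre-processing step. Beyond equivalence, the efficient methods are sound but come with no guarantee of completeness: inference rules for the NWR~\cite{lp18,epr23}, and the heuristic of Spel, Junges and Katoen~\cite{sjk19}. The latter looks for a \emph{sufficient reachability order}, that is, a part of the NWR which orders the successors of every parametric state.

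The lower bounds concern one parameter, or one pair of states. The heuristic, however, aims at ordering the successors of \emph{all} parametric states. It is also monotonicity in all parameters that reduces verification to a single corner of the parameter region. This property is a conjunction of instances of a coNP-hard problem, so one would expect it to be hard as well. We show that it is not.

\paragraph{Contributions.}
We first give a polynomial-time algorithm that decides whether the value functions of all states of a trivially parametric MDP are monotonic in all parameters (Theorem~\ref{thm:main}). For a chain whose states are all reachable, this is the same as monotonicity from the initial state. In the positive case the algorithm yields the entire NWR. In general, its running time is exponential only in the number of states at which monotonicity fails. To our knowledge, this is the first complete polynomial-time monotonicity test for the class. It rests on one observation: a violation of monotonicity of \emph{lowest value} can be detected under the assumption that there are no violations.

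We then obtain analogous results for chains with known probabilities and interval bounds in which no parameter labels two states (Theorem~\ref{thm:box}). Here we build on the Oettli--Prager description of interval linear systems~\cite{op} and on Jansson's orthant search~\cite{jansson}. Next, we describe the monotonic trivially parametric chains with two successors per state. There is a single obstruction (Theorem~\ref{thm:bridge}), and for acyclic, single-source, collapsed chains its absence amounts to planarity (Theorem~\ref{thm:planar}). These two statements are in the spirit of Duffin's theorem on electrical networks~\cite{duffin} and of Thomassen's work on linkages in acyclic digraphs~\cite{thomassen}. Finally, we show that the restrictions in our algorithmic results are needed (Theorem~\ref{thm:limits}).

\section{Preliminaries}
In this section we fix the models and recall two known tools. We include their proofs because we need them in a particular form.

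\subsection{Parametric models and their values}
A \emph{model} is a finite directed graph $\M=(S,E)$ with two sinks: the target $\top$ and the fail state $\bot$. Every other state has at least one successor and is either a \emph{choice state} or a \emph{random state}. A \emph{valuation} assigns to every random state a full-support distribution on its successors. It turns $\M$ into an MDP, and the \emph{value} $g_s$ is the maximal probability of reaching $\top$ from $s$. A model without choice states is a \emph{chain}.

The model is \emph{trivially parametric} if all valuations are allowed. It is \emph{binary} if every random state $v$ has exactly two successors $v^+$ and $v^-$. We then write $x_v$ and $1-x_v$ for their probabilities. A \emph{read-once} model has such two-successor states, each with its own parameter, and also \emph{constant} random states with a fixed rational distribution.

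Call $H\subseteq E$ \emph{admissible} if it contains all edges leaving choice states and at least one edge leaving each random state. An \emph{$H$-trap} is a nonempty set $Z\subseteq S\setminus\Set{\bot,\top}$ such that every choice state of $Z$ has a successor in $Z$, and every random state of $Z$ has all its $H$-successors in $Z$.

Throughout, we assume that there is no $E$-trap. For chains this says that every state can reach a sink. The assumption is met after the usual contraction of maximal end components, which takes polynomial time and preserves values (see~\cite{bk,epr23}). A random state inside an end component has successors of equal value, so nothing is lost.

Let $T$ be the Bellman operator of a valuation. It returns $0$ at $\bot$, $1$ at $\top$, the maximum over the successors at choice states, and their weighted average at random states. As there is no $E$-trap, $\vec g$ is the only fixed point of $T$, and $T^j\vec f\to\vec g$ for every $\vec f$~\cite{bt}. Hence $T\vec f\geq\vec f$ implies $\vec g\geq T\vec f$, and $T\vec f\leq\vec f$ implies $\vec g\leq T\vec f$.

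\subsection{Monotonicity and the never-worse relation}
For a state $a$ and a nonempty set $W$ of states, we write $a\nw W$ if $g_a\leq\max_{w\in W}g_w$ for all allowed valuations. We abbreviate $a\nw\Set{b}$ to $a\nw b$. Two states are \emph{equivalent} if $a\nw b\nw a$. The next lemma is a form of the local monotonicity criterion of~\cite{sjk19}.

\begin{lemma}\label{lem:local}
Let $u,w$ be successors of a random state $v$, and move some probability from the edge $(v,u)$ to the edge $(v,w)$. If $g_u\leq g_w$ held before the move, then no value decreases. Otherwise no value increases and $g_v$ decreases strictly. In a chain, so does the value of every state that can reach $v$.
\end{lemma}
\begin{proof}
Let $\eta>0$ be the amount moved, and let $T'$ and $\vec g'$ be the new operator and values. The vector $T'\vec g-\vec g$ equals $\eta(g_w-g_u)$ at $v$ and is zero elsewhere. This gives the first two claims. In a chain, $g'_s-g_s$ is $\eta(g_w-g_u)$ times the new expected number of visits to $v$ from $s$.
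\end{proof}

A successor $u$ of a random state $v$ is a \emph{worst successor} if $u\nw w$ for all successors $w$ of $v$. We call $v$ \emph{monotonic} if it has a worst successor, and we call a model monotonic if all its non-constant random states are.

By Lemma~\ref{lem:local}, a state $v$ with two successors is monotonic if and only if all value functions are monotonic (increasing or decreasing) in $x_v$. In a chain it suffices to look at one state that can reach $v$. If $v$ has more successors, label one edge $(v,u)$ by one minus the sum of the variables on the other edges of $v$. Then $u$ is a worst successor exactly when all value functions are increasing in each of these variables.

\subsection{Grounded sets}
Let $H$ be admissible. A set $L\subseteq S\setminus\Set{\top}$ is \emph{$H$-grounded} if it can be listed, starting with $\bot$, in such a way that
\begin{itemize}
\item every choice state of $L$ comes after all of its successors, and
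\item every random state of $L$ comes after at least one of its $H$-successors.
\end{itemize}
This can be tested in linear time by building the list greedily. An $H$-grounded set is also $E$-grounded, in which case we just say \emph{grounded}. A state \emph{escapes} $L$ if it has a path to $\top$ that contains no state of $L$.

\begin{lemma}\label{lem:ground}
Let $\M$ be trivially parametric.
\begin{enumerate}
\item[(a)] If $a$ escapes a grounded set $L$, then $a\nnw L$.
\end{enumerate}
Now fix a valuation and $t\in[0,1)$, and let $L_t=\Set{s\mid g_s\leq t}$.
\begin{enumerate}
\item[(b)] Every state outside $L_t$ escapes $L_t$.
\item[(c)] Let $H$ be admissible, with no $H$-trap. Suppose that every random state of $L_t$ has all its edges in $H$ or has no $H$-successor of larger value. Then $L_t$ is $H$-grounded.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Take a simple path from $a$ to $\top$ outside $L$. Give probability at least $1-\varepsilon$ to its edges that leave random states. Do the same for one edge from each random state of $L$ to a state listed earlier. Then $g_a\geq(1-\varepsilon)^{|S|}$. From $L$, every strategy reaches $\bot$ with probability at least $(1-\varepsilon)^{|S|}$. For small $\varepsilon$ this number exceeds $1/2$.

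(b) Let $a\notin L_t$, and let $Y$ be the set of states reachable from $a$ outside $L_t$. Suppose $\top\notin Y$, and let $Z$ consist of the states of $Y$ of largest value. No state of $Z$ has a successor of larger value, and every successor of equal value is in $Z$. By the Bellman equations, $Z$ is an $E$-trap, which is impossible.

(c) Let $L'$ be a maximal $H$-grounded subset of $L_t$, and suppose $L'\neq L_t$. Let $Z$ consist of the states of $L_t\setminus L'$ of least value, say $t_0$. A choice state of $Z$ has a successor outside $L'$. Its value is at most $t_0$, so it lies in $Z$. A random state of $Z$ has no $H$-successor in $L'$, so its $H$-successors all have value at least $t_0$. In both cases of the hypothesis they then have value exactly $t_0$, so they lie in $Z$. Thus $Z$ is an $H$-trap, a contradiction.
\end{proof}

Taking $H=E$ and $t=\max_{w\in W}g_w$, we get the drift-partition criterion of Le Roux and P\'erez for models without end components.

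\begin{theorem}[From~{\cite[Theorem 3]{lp18}}]\label{thm:drift}
In a trivially parametric model, $a\nnw W$ if and only if $a$ escapes some grounded set containing $W$.
\end{theorem}

In a chain, this says that $a\nnw b$ if and only if there are disjoint paths from $a$ to $\top$ and from $b$ to $\bot$.

\section{Trivially parametric MDPs}
For this section we fix a trivially parametric model $\M=(S,E)$, whose random states may have any number of successors. Our aim is the following result.

\begin{theorem}\label{thm:main}
Let $K$ be the set of random states of $\M$ that are not monotonic, and let $\Delta$ be the product of their out-degrees.
\begin{enumerate}
\item Whether $K=\emptyset$ can be decided in time $O(|E|^3)$.
\item The set $K$ and all worst successors can be computed in time $O(\Delta|E|^3)$. After that, any query $a\nw W$ can be answered in time $O(\Delta|E|)$.
\item Suppose $K=\emptyset$. Let $C(W)$ be the set of states reachable from $W$ along edges that leave a choice state or lead from a random state to one of its worst successors. Then $a\nw W$ if and only if every path from $a$ to $\top$ meets $C(W)$.
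\end{enumerate}
\end{theorem}

For binary models we have $\Delta=2^{|K|}$. The set $K$ does not need to be known in advance.

\subsection{The algorithm}
Theorem~\ref{thm:drift} involves a search over exponentially many grounded sets, since each random state may be grounded through any of its edges. We restrict the search to edges that may still lead to a worst successor.

We maintain a set $D$ of \emph{candidate} edges leaving random states. Let $K(D)$ be the set of random states that have no candidate edge. A \emph{selection} $\sigma$ picks one outgoing edge for each state of $K(D)$. We use two admissible sets:
\begin{align*}
D^+ &= \Set{\text{edges leaving choice states}}\cup D\cup\Set{\text{edges leaving }K(D)},\\
D_\sigma &= \Set{\text{edges leaving choice states}}\cup D\cup\sigma .
\end{align*}
Let $C_\sigma(W)$ be the set of states reachable from $W\cup\Set{\bot}$ along $D_\sigma$. We call $C_\sigma(W)$ a \emph{cone} of $W$ if it is $D_\sigma$-grounded.

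\begin{algorithm}[hbt]
\caption{Compute the worst successors}\label{algo:main}
$D\gets$ all edges leaving random states\;
\While{there are $(v,u)\in D$, a successor $w$ of $v$ and a cone $C$ of $\Set{w}$ such that $u$ escapes $C$}{
  Remove from $D$ every edge $(v,u')$ such that $u'$ escapes $C$\;
}
\Return $D$\;
\end{algorithm}

Algorithm~\ref{algo:main} only ever refutes inequalities. We will see that, once it can refute no more, all the remaining ones are true.

\begin{example}
Consider the gambler's ruin chain on $\bot,1,\dots,n,\top$. The cone $\Set{\bot}$ removes the edge $(1,2)$. Then $\Set{1,\bot}$ is a cone and removes $(2,3)$, and so on, until exactly the downward edges remain. Now consider instead a random state $v$ with successors $a$ and $b$, each of which has successors $\bot$ and $\top$. First $(a,\top)$ and $(b,\top)$ are removed. Then the cones $\Set{a,\bot}$ and $\Set{b,\bot}$ remove both edges of $v$.
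\end{example}

\subsection{Correctness}
We start with two invariants. The second is the reason why line~3 removes several edges at once.

\begin{lemma}\label{lem:inv}
At every stage of Algorithm~\ref{algo:main}, (i) $D$ contains every edge that leads to a worst successor, and (ii) there is no $D^+$-trap.
\end{lemma}
\begin{proof}
Both hold initially. Consider an iteration, with $v,u,w$ and $C=C_\sigma(\Set{w})$, that replaces $D$ by $D_1$. If $u'$ escapes $C$, then $u'\nnw w$ by Lemma~\ref{lem:ground}(a). This gives (i).

For (ii), suppose first that $v$ loses all its candidate edges. Then $D_1^+\supseteq D^+$, so no trap appears. Otherwise, let $(v,u')\in D_1$ and suppose that $Z$ is a $D_1^+$-trap. The sets $D^+$ and $D_1^+$ differ only at $v$.

\emph{Every state of $Z$ has a path to $v$ inside $Z$.} Indeed, the states of $Z$ without such a path would form a $D_1^+$-trap that omits $v$, and hence a $D^+$-trap. In particular $v\in Z$, and so $u'\in Z$.

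\emph{The sets $Z$ and $C$ are disjoint.} We have $v\notin C$, because $C$ is closed under $D$ and $u\notin C$. Suppose $y$ is the first state of $Z\cap C$ in a list showing that $C$ is $D_\sigma$-grounded. If $y$ is a choice state, its successor in $Z$ is listed earlier. If $y$ is random, some $D_\sigma$-successor of $y$ is listed earlier. As $y\neq v$, this is a $D_1^+$-successor, so it lies in $Z$. Both cases contradict the choice of $y$.

We can therefore go from $u'$ to $v$ inside $Z$, then to $u$, and then to $\top$, without meeting $C$. So $u'$ escapes $C$, contradicting $(v,u')\in D_1$.
\end{proof}

The next lemma says that cones are available below any level at which the candidate edges behave correctly.

\begin{lemma}\label{lem:cone}
Consider any stage of the algorithm, a valuation, and $t\in[0,1)$. Suppose that $g_u\leq g_v$ for all $(v,u)\in D$ with $v\in L_t$. Then every $W\subseteq L_t$ has a cone contained in $L_t$.
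\end{lemma}
\begin{proof}
By Lemmas~\ref{lem:inv}(ii) and~\ref{lem:ground}(c), the set $L_t$ is $D^+$-grounded. Fix a list that shows this. Let $\sigma$ pick, for each state of $K(D)\cap L_t$, an edge to a state listed earlier, and let it be arbitrary elsewhere. The same list shows that $L_t$ is $D_\sigma$-grounded.

Values do not increase along edges that leave choice states, nor along candidate edges that leave states of $L_t$. So $L_t$ is closed under $D_\sigma$, and $C_\sigma(W)\subseteq L_t$. Since $C_\sigma(W)$ is itself closed under $D_\sigma$, restricting the list to it shows that it is $D_\sigma$-grounded.
\end{proof}

We now come to the central step.

\begin{lemma}\label{lem:lowest}
When Algorithm~\ref{algo:main} stops, every edge of $D$ leads to a worst successor.
\end{lemma}
\begin{proof}
Suppose not. Then some valuation admits a \emph{violation}: a triple $(v,u,w)$ such that $(v,u)\in D$, $w$ is a successor of $v$, and $g_w<g_u$. Fix this valuation, and choose a violation for which $t=g_w$ is least. Note that $t<1$.

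Let $(v',u')\in D$ with $g_{v'}\leq t$, and suppose $g_{u'}>g_{v'}$. Since $g_{v'}$ is an average with positive weights, $v'$ has a successor $w'$ with $g_{w'}<g_{v'}\leq t$. Then $(v',u',w')$ is a lower violation, which is impossible.

So Lemma~\ref{lem:cone} applies, and $\Set{w}$ has a cone $C\subseteq L_t$. By Lemma~\ref{lem:ground}(b), $u$ escapes $L_t$ and hence $C$. The algorithm would not have stopped.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemmas~\ref{lem:inv}(i) and~\ref{lem:lowest}, the final $D$ consists exactly of the edges to worst successors, and then $K(D)=K$. At all times $K(D)\subseteq K$, so there are at most $\Delta$ selections. There are at most $|E|$ iterations. To evaluate the loop condition we try every edge $(v,w)$ and every selection. For each, we compute $C_\sigma(\Set{w})$, test whether it is $D_\sigma$-grounded, and find the states that escape it, all in time $O(|E|)$. The total is $O(\Delta|E|^3)$. For item~1 we abort as soon as $K(D)\neq\emptyset$. Until then there is only one selection.

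For the final $D$, values never increase along candidate edges. We claim that $a\nnw W$ if and only if $a$ escapes a cone of $W$. One direction is Lemma~\ref{lem:ground}(a). For the other, take a valuation with $g_a>t=\max_{w\in W}g_w$ and apply Lemmas~\ref{lem:cone} and~\ref{lem:ground}(b). Trying all selections proves item~2.

If $K=\emptyset$, the only set that can be a cone of $W$ is $C=C(W)\cup\Set{\bot}$. It remains to check that $C$ is a cone whenever some state escapes it. In that case $\top\notin C$. As $C$ is closed under $D^+$, the states of $C$ outside a maximal $D^+$-grounded subset of $C$ would form a $D^+$-trap. By Lemma~\ref{lem:inv}(ii) there are no such states. This proves item~3.
\end{proof}

\subsection{Consequences}
If the NWR totally preorders the successors of a random state, then that state is monotonic. So we can test $K=\emptyset$ and then compare all pairs of successors. This decides the question that the heuristic of~\cite{sjk19} approximates, for trivial parameterizations.

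\begin{corollary}
For trivially parametric models, one can decide in polynomial time whether the NWR totally preorders the successors of every random state. If it does, all equivalence classes can be computed in polynomial time.
\end{corollary}

For MDPs without this property, even equivalence is coNP-hard~\cite[Theorem 5]{epr23}.

In binary chains, non-monotonic states are only costly when they lie in the same strongly connected component. The next result combines Theorem~\ref{thm:main} with the classical method for disjoint paths in acyclic graphs~\cite{ps,fhw}, which covers the case where all components are single states.

\begin{corollary}
Let $\M$ be a binary trivially parametric chain in which every strongly connected component has at most $\kappa$ non-monotonic states. Then the NWR between any two states, and hence monotonicity in any one parameter, can be decided in time $2^\kappa|S|^{O(1)}$.
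\end{corollary}
\begin{proof}
Call $(a,b)$ \emph{linked} if there are disjoint paths from $a$ to $\top$ and from $b$ to $\bot$. We must find the linked pairs. Order the components topologically, with the sinks last. Pairs of sinks and pairs with $a=b$ are immediate. For any other pair, let $B$ be the first component that contains $a$ or $b$, and assume that all pairs in later components have been decided. An \emph{exit} is a state outside $B$ with a predecessor in $B$.

If only $a$ is in $B$, then $(a,b)$ is linked if and only if $(a',b)$ is linked for some exit $a'$. The case where only $b$ is in $B$ is symmetric.

Suppose both are in $B$. For a linked pair $(a',b')$ of exits, let $\M'$ be the chain on $B\cup\Set{a',b'}$ with target $a'$, fail state $b'$, and all other edges out of $B$ removed. Then $(a,b)$ is linked in $\M$ if and only if it is linked in one of these chains. A state is non-monotonic exactly when it has two successors and they are linked in both orders. Pairs linked in $\M'$ are linked in $\M$, so $\M'$ has at most $\kappa$ non-monotonic states. Now apply Theorem~\ref{thm:main} to each $\M'$.
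\end{proof}

\section{Known probabilities and parameter regions}
In practice some probabilities are known, and parameters range over intervals. In this section we fix a read-once chain $\M$ with set of parametric states $V$. We also fix a box $R=\prod_{v\in V}(l_v,h_v)\subseteq(0,1)^V$ with rational endpoints $l_v<h_v$. Only valuations $\vec x\in R$ are allowed.

\begin{theorem}\label{thm:box}
One can decide in polynomial time whether the read-once chain $\M$ is monotonic in all parameters on $R$. If exactly $k$ parameters are not monotonic, then the following can be done in time $2^k$ times a polynomial in the input size:
\begin{enumerate}
\item find these parameters and the direction of all others;
\item decide whether a given system of strict and non-strict rational linear inequalities is satisfied by $\vec g(\vec x)$ for some $\vec x\in R$. In particular, decide the NWR on $R$.
\end{enumerate}
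\end{theorem}

The proof follows the idea of~\cite{op,jansson}: the solutions of an interval linear system form a connected set which is described by linear constraints once certain signs are fixed. To apply it we need to relate sign changes to zeros, and to deal with differences that vanish identically.

For $\vec f\in\mathbb R^S$ let $d_v(\vec f)=f_{v^+}-f_{v^-}$, and let $\delta_v(\vec x)=d_v(\vec g(\vec x))$. By Lemma~\ref{lem:local}, $x_v$ is monotonic if and only if $\delta_v$ does not take both signs on $R$. We call $v$ \emph{null} if $\delta_v$ is identically zero. Let $\vec c$ be the center of $R$.

\begin{lemma}\label{lem:null}
A state $v\in V$ that is not null is monotonic if and only if $\delta_v$ has no zero in $R$. The null states can be found in polynomial time.
\end{lemma}
\begin{proof}
Write the equations for the non-sink states as $\vec g=A(\vec x)\vec g+\vec b(\vec x)$. Each parameter occurs in one row only, and affinely. By Cramer's rule, $\delta_v$ is thus a multi-affine polynomial divided by $\det(I-A(\vec x))$, which has no zero on $R$. A multi-affine polynomial is harmonic. By the minimum principle, if it has a zero in the open box $R$ and does not take both signs, then it vanishes identically. Conversely, a continuous function that takes both signs on $R$ has a zero.

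For the second claim let $G=(I-A(\vec c))^{-1}$, with its columns extended by zeros at the sinks, and let $\vec y=\vec x-\vec c$. Then
\[
\vec g(\vec x)=\vec g(\vec c)+\sum_{v\in V}y_v\,\delta_v(\vec x)\,G(\cdot,v).
\]
Put $\Gamma_{wv}=d_w(G(\cdot,v))$ and $Y=\mathrm{diag}(\vec y)$. We get $\vec\delta(\vec x)=\vec\delta(\vec c)+\Gamma Y\vec\delta(\vec x)$. For small $\vec y$ it follows that
\[
\vec\delta(\vec x)=\sum_{j\geq0}(\Gamma Y)^j\,\vec\delta(\vec c).
\]
Draw an arc $v\to w$ whenever $\Gamma_{wv}\neq0$. If $w$ cannot be reached from the support of $\vec\delta(\vec c)$, then the series for $\delta_w$ is zero and $w$ is null. Otherwise, take a shortest path $v_0\dots v_j=w$ from the support. No other path with $j$ arcs from the support to $w$ uses the same vertices, since $v_i$ is at distance $i$. So the coefficient of $y_{v_0}\cdots y_{v_{j-1}}$ in the series is a single product of nonzero numbers, and $w$ is not null.
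\end{proof}

For $\vec s\in\Set{-1,1}^V$, let
\[
X_{\vec s}=\Set{\vec g(\vec x)\mid \vec x\in R\text{ and }s_v\delta_v(\vec x)\geq0\text{ for all }v\in V}.
\]

\begin{lemma}\label{lem:lp}
Given $\vec s$ and a system of strict and non-strict linear inequalities, one can decide in polynomial time whether some point of $X_{\vec s}$ satisfies the system.
\end{lemma}
\begin{proof}
Consider the linear forms
\[
\alpha_v(\vec f)=s_v\bigl(f_v-f_{v^-}-l_v\,d_v(\vec f)\bigr),\qquad
\beta_v(\vec f)=s_v\bigl(h_v\,d_v(\vec f)-f_v+f_{v^-}\bigr).
\]
We claim that $\vec f\in X_{\vec s}$ if and only if $\vec f$ satisfies the equations of the sinks and the constant states and, for each $v$, the numbers $\alpha_v(\vec f)$ and $\beta_v(\vec f)$ are both positive or both zero. Necessity follows from $g_v-g_{v^-}=x_v\delta_v$. For sufficiency, note that $\alpha_v+\beta_v=s_v(h_v-l_v)d_v$. In the positive case set $x_v=(f_v-f_{v^-})/d_v(\vec f)$, which lies in $(l_v,h_v)$. In the zero case $f_v=f_{v^-}=f_{v^+}$, and we set $x_v=c_v$. Then $\vec f$ solves the equations for $\vec x$, so $\vec f=\vec g(\vec x)$.

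Let $P$ be the convex set defined by the given system, by the equations just mentioned, and by $\alpha_v,\beta_v\geq0$ for all $v$. As long as there is a $v$ for which exactly one of $\alpha_v,\beta_v$ vanishes on all of $P$, add the constraints $\alpha_v=\beta_v=0$. This loses no point of $X_{\vec s}$, happens at most $|V|$ times, and can be carried out by linear programming. If $P$ ends up empty, the answer is no. Otherwise, for each form that does not vanish on $P$, pick a point of $P$ at which it is positive. The average of these points (or any point of $P$, if there are no such forms) lies in $P\cap X_{\vec s}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:box}]
Compute the null states. Let $K$ initially consist of the non-null states $v$ with $\delta_v(\vec c)=0$. For $v\notin K$, let $\tau_v$ be the sign of $\delta_v(\vec c)$, or $1$ if $v$ is null. Call $\vec s$ \emph{compatible} if it agrees with $\vec\tau$ outside $K$. As long as there are a non-null $w\notin K$ and a compatible $\vec s$ such that $d_w$ has a zero on $X_{\vec s}$, add $w$ to $K$.

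By Lemma~\ref{lem:null}, $K$ only ever contains non-monotonic states. So there are at most $2^k$ compatible vectors, and Lemma~\ref{lem:lp} gives the time bound. To decide whether $k=0$, we abort as soon as $K$ is nonempty.

Suppose that, at the end, $\delta_w(\vec x)=0$ for some non-null $w\notin K$ and some $\vec x\in R$. Move along the segment from $\vec c$ to $\vec x$. Stop at the first point $\vec x'$ at which $\delta_{w'}$ vanishes for some non-null $w'\notin K$. By continuity, $\tau_v\delta_v(\vec x')\geq0$ for all $v\notin K$. Hence $\vec g(\vec x')\in X_{\vec s}$ for a compatible $\vec s$, and $w'$ would have been added to $K$.

So every state outside $K$ is monotonic, with direction $\tau_v$. It follows that $\vec g(R)$ is the union of the $2^k$ compatible sets $X_{\vec s}$. Item~2 now follows from Lemma~\ref{lem:lp}.
\end{proof}

\begin{remark}
Suppose parameters are shared between states, and every label is a constant, a parameter $p$, or $1-p$. Giving each state its own copy of its parameter yields a read-once chain. This is the relaxation used in parameter lifting~\cite{qdjjk}. If it is monotonic in all copies of $p$, in the same direction, then the original chain is monotonic in $p$. Theorem~\ref{thm:box} decides in polynomial time whether the relaxation has a sufficient reachability order on a box, and finds the directions if it does. Thus no test that ignores the sharing can order the successors of all parametric states in more cases.
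\end{remark}

\section{The structure of monotonic chains}
We now ask what monotonic chains look like. In this section, $\M$ is a binary trivially parametric chain.

Pick three distinct non-sink states $v,a,b$, and fix one successor for every other non-sink state. Say that an edge \emph{leads to} the first state of $\Set{v,a,b,\bot,\top}$ that is met by taking the edge and then following fixed successors. These data form a \emph{bridge} if the two edges of $v$ lead to $a$ and to $b$, and the two edges of each of $a$ and $b$ lead to $\bot$ and to $\top$. This is a directed version of the Wheatstone bridge.

\begin{theorem}\label{thm:bridge}
A binary trivially parametric chain is monotonic if and only if it has no bridge.
\end{theorem}
\begin{proof}
Given a bridge, let the probabilities of the fixed edges tend to $1$. The values of the two successors of $v$ tend to the probabilities with which $a$ and $b$ take their edges towards $\top$. These can be chosen independently, so $v$ is not monotonic.

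Conversely, suppose that $\delta_v$ takes both signs, and fix a valuation at which it is zero. Let $t=g_v$. Then $0<t<1$, because having value $0$ or $1$ does not depend on the valuation, and $v$ is not null. Let $B$ be the set of states of value $t$. Let $F\subseteq B$ contain those with one successor of larger value and one of smaller value. The states of $B\setminus F$, which include $v$, have both successors in $B$. Since every state can reach a sink, every state of $B$ can reach $F$ inside $B$.

For each state of $B\setminus F$, fix a successor that is closer to $F$. Color each state of $B$ by the first state of $F$ that it reaches along fixed successors. Suppose that in $B\setminus F$ the two successors of a state always have the same color. Then both successors of $v$ almost surely visit one and the same state of $F$, for every valuation. This would make $v$ null. So some $v'\in B\setminus F$ has successors of colors $a\neq b$.

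Neither of the fixed paths from these successors passes through $v'$. One of them starts closer to $F$ than $v'$, and the other has a different color from $v'$. By Lemma~\ref{lem:ground}(b), we can fix successors for the states of value above $t$ so that they reach $\top$ through such states only. By symmetry, the same holds for the states of value below $t$ and $\bot$. With arbitrary choices on the rest of $F$, the states $v',a,b$ form a bridge.
\end{proof}

For acyclic chains, this has a geometric meaning once equivalent states have been collapsed as in~\cite{epr25}.

\begin{theorem}\label{thm:planar}
Let $\M$ be an acyclic binary trivially parametric chain in which all states are reachable from a state $s$ and no two distinct states are equivalent. Then $\M$ is monotonic if and only if its graph has a planar drawing with $s$, $\bot$ and $\top$ on the outer face.
\end{theorem}
\begin{proof}
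Suppose that there is such a drawing and also a bridge $v,a,b$. Add a vertex $o$ in the outer face, adjacent to $s$, $\bot$ and $\top$. Take a path from $s$ to $v$. By acyclicity, it meets the six paths of the bridge only in $v$. Contract into $v$ this path and the inner states of the paths from $v$ to $a$ and $b$. Contract into $\bot$ the inner states of the two paths that lead to $\bot$, and likewise for $\top$. Now each of $a,b,o$ is adjacent to each of $v,\bot,\top$. This is a $K_{3,3}$ minor of a planar graph, which is impossible. So $\M$ is monotonic by Theorem~\ref{thm:bridge}.

Conversely, let $\M$ be monotonic, and name the successors so that $v^-\nw v^+$ for all $v$. We process the non-sink states in topological order. We maintain a list of distinct states, sorted by $\nw$. It consists of the sinks and of the unprocessed states that are equal to $s$ or have a processed predecessor. Initially the list is $\bot,s,\top$.

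Let $v$ be the next state to be processed. It is in the list, say between the neighbors $p$ and $q$. None of $p,q,v^-,v^+$ can reach $v$, so their values do not depend on $x_v$. Letting $x_v$ tend to $0$ and to $1$ in $g_p\leq g_v\leq g_q$ gives
\[
p\nw v^-\nw v^+\nw q .
\]
Since distinct states are not equivalent, $v^-$ is either new to the list or equal to $p$. Likewise, $v^+$ is either new or equal to $q$. So we can replace $v$ by $v^-,v^+$ and merge equal neighbors.

Draw this process from top to bottom, with one vertical wire for each entry of the list. Processing $v$ ends its wire in a vertex $v$, from which two wires leave. Merging joins two adjacent wires. No wires cross. Finally, contract each tree of joined wires into the state at its bottom. We obtain a planar drawing with $s$ at the top and the two sinks at the bottom.
\end{proof}

\begin{example}
Acyclicity is needed. Take states $1,\dots,7$ with $i^+=i+1$, where $8$ stands for $\top$. Let $1^-=2^-=3^-=\bot$, $4^-=1$, $5^-=2$, $6^-=3$ and $7^-=1$. Every path from $i^-$ to $\top$ visits $i^+$, so the chain is monotonic. Its graph contains the cycle $1,\dots,7$ with the chords $14$, $25$ and $36$, which is a subdivision of $K_{3,3}$.
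\end{example}

\section{Limits of tractability}
Our last result shows that the running time in Theorem~\ref{thm:main} is essentially optimal. It also shows that Theorems~\ref{thm:main} and~\ref{thm:box} have no common polynomial-time generalization, and do not extend to shared parameters, unless $\mathrm{P}=\mathrm{NP}$. Recall that, under the strong exponential-time hypothesis (SETH)~\cite{ip}, satisfiability of CNF formulas with $k$ variables cannot be decided in time $(2-\varepsilon)^k$ times a polynomial, for any $\varepsilon>0$.

\begin{theorem}\label{thm:limits}
The following hold already for acyclic models.
\begin{enumerate}
\item Under SETH, for no $\varepsilon>0$ can the NWR of binary trivially parametric MDPs with $k$ non-monotonic states be decided in time $(2-\varepsilon)^k|S|^{O(1)}$.
\item It is coNP-hard to decide whether a read-once MDP is monotonic.
\item It is coNP-hard to decide whether the value of a given state of a chain is monotonic in all parameters, if constant states are allowed and each parameter may label two states.
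\end{enumerate}
\end{theorem}
\begin{proof}
1. Take a CNF formula with $k$ variables and clauses $1,\dots,N$. For each occurrence of a literal $\lambda$ in a clause $j$, create a random state $o_{j,\lambda}$ with successors $\bot$ and $c_{j+1}$. Here $c_{N+1}=\top$, and for $j\leq N$ the state $c_j$ is a choice among the occurrences in clause $j$. For each literal, create a choice state whose successors are $\bot$ and the occurrences of that literal. For each variable $i$, create a random state $r_i$ whose successors are its two literals. Let $b$ be a choice among the $r_i$. Only the $r_i$ can fail to be monotonic.

A grounded set that contains $b$ contains, for each variable, one of its literals together with all occurrences of that literal. Declare these literals false. If $c_1$ escapes the set, then every clause has a true literal. Conversely, take a satisfying assignment. The false literals and their occurrences, together with $\bot$, $b$ and the $r_i$, form a grounded set that $c_1$ escapes. By Theorem~\ref{thm:drift}, $c_1\nnw b$ if and only if the formula is satisfiable.

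2. We reduce from the maximum cut problem~\cite{karp}. Take a graph with $m$ edges and a threshold $1\leq\ell\leq m$. For each vertex $i$, create a state with parameter $y_i$ and successors $\top$ and $\bot$, so that its value is $y_i$. For each edge $ij$, create a choice state between the states of $i$ and $j$. Let $a$ move to a uniformly random edge state. Let $b$ move to a uniformly random endpoint of a uniformly random edge. Then
\[
g_a-g_b=\frac1{2m}\sum_{ij}|y_i-y_j| .
\]
By convexity, the supremum of this difference is the size of a maximum cut divided by $2m$. Put $\theta=(\ell-\frac12)/(2m)$. Create a state $z$ with a parameter of its own, whose successors are constant states with values $g_{z^-}=g_a/2$ and $g_{z^+}=(g_b+\theta)/2$. Then $g_{z^+}-g_{z^-}$ is positive when all $y_i$ are equal. It is negative for some valuation if and only if there is a cut of size at least $\ell$. All other parametric states have $\bot$ as a worst successor.

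3. In the previous construction, turn each edge state into a random state with a parameter of its own. The supremum of $g_a-g_b$ does not change. So $g_z$ is monotonic in $x_z$ if and only if there is no cut of size at least $\ell$. For each parameter $p$ other than $x_z$, add a second state that moves to $\top$ with probability $p$ and to $\bot$ otherwise. Let a new state $s$ move uniformly at random to $z$ or to one of these states. Then $g_s$ is proportional to $g_z+\sum_p p$. The function $g_z$ is multi-affine with values in $[0,1]$, so its partial derivatives are at least $-1$. Hence $g_s$ is increasing in every $p$, and it is monotonic in all parameters if and only if $g_z$ is monotonic in $x_z$.
\end{proof}

\section{Conclusions}
For trivially parametric chains and MDPs, monotonicity in one parameter is coNP-hard, but monotonicity of all value functions in all parameters is decidable in polynomial time. The difficulty of the NWR comes entirely from the states that are not monotonic. When there are few of them, the relation can be computed exactly. For chains, the same holds with known probabilities and interval bounds, as long as parameters are not shared.

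We have not implemented the algorithms, and we have not tried to optimize the cubic bound in Theorem~\ref{thm:main}. Two questions seem natural. The first is whether a trivially parametric chain with $k$ non-monotonic states can be efficiently reduced, for a given NWR query, to one of size polynomial in $k$. The second is whether monotonicity in all parameters remains tractable when only a bounded number of states share parameters.

\end{document}
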